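# Push-Sum Distributed Dual Averaging and the Arithmetic of Link Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Push-sum distributed dual averaging converges when each link has a fixed delay, but the known guarantees depend on the smallest push-sum weight, which can be exponentially small in the largest delay $B$. This work determines the worst-case error for every strongly connected network and every pattern of delays, up to constants independent of the delays. With the best step sizes, accuracy $\epsilon$ takes on the order of $B/\epsilon^2+B\mu^2/(\epsilon\log B)$ iterations, where $\mu$ measures how well the cycle lengths combine to form arbitrary integers. At fixed accuracy, equal delays or a single slow link cost $B^3/\log B$ iterations. Typical delays cost $B^{1+2/m}/\log B$, where $m$ is the number of independent cycles, and no pattern does better. In all cases this is a factor $\log B$ less than the mixing time of the protocol. The arithmetic term comes from starting with empty links, and a local change to the initialization removes it.**

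## I. Introduction

In this work we find the convergence time of Push-Sum Distributed Dual Averaging (PS-DDA) under fixed communication delays. The algorithm is due to Tsianos, Lawlor and Rabbat [1], who combined distributed dual averaging [2] with push-sum [3]. They observe that delays can be represented by virtual relay nodes whose weights start at zero. We ask what this zero costs.

All the weight is released at one instant, and it then travels through the links in pulses. Subgradients are produced at every iteration, so between pulses a node divides them by a weight close to zero. The time needed to fill the gaps depends on which times can be written as short integer combinations of the cycle lengths. Two delay patterns of the same size on the same network can therefore behave very differently.

Earlier analyses do not detect this effect. The bound in [1] depends on a uniform lower bound on the weights, as does the later analysis of delayed PS-DDA in [4]. If every link takes $B$ iterations, node $i$ has weight $p_{ii}^{B-1}$ just before its first message arrives, so these guarantees are exponential in $B$. Dual averaging with delays and a row stochastic protocol, which has no such weights, is studied in [5]. Delayed consensus is studied in [6], and we return to that work in Section V. We know of no earlier lower bound for delayed PS-DDA that depends on the pattern of the delays.

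The closest ideas come from Markov chains. Angel, Peres and Wilson [7] show that the relaxation time of one card in the overlapping-cycles shuffle is governed by Diophantine approximation. Feng and Gerencsér [8] obtain the mixing exponent $(k+2)/(k+1)$ for a biased cycle with $k$ random chords by counting edge traversals. Our estimates of the weights follow this line of thought. A mixing estimate does not answer our question, however, because PS-DDA turns out to converge before its protocol mixes.

We prove matching upper and lower bounds on the optimization error, valid for each delay pattern. The lower bound covers all non-increasing step sizes, and holds even when all nodes have the same function of one variable. We also show that on unbounded domains the original initialization needs superpolynomial time, while a modified one has error $O(\sqrt{B/T})$.

Sections II and III introduce the algorithm and the quantity $\mu$. Section IV states the main results and Section V gives examples. Section VI treats unbounded domains and the modified initialization. The main proof is in Section VII, and Section VIII concludes. The remaining proofs are in the Appendix.

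## II. Push-Sum Dual Averaging with Fixed Delays

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes and no loops. Its *cycle rank* is
$$m=|E|-n+1.$$
Let $\bar E$ be $E$ together with a loop at each node. Fix a column stochastic matrix $P$ with $p_{ij}>0$ exactly when $(j,i)\in\bar E$. Whenever $e$ appears together with $i$ or $j$, we mean $e=(j,i)$, and we write $p_e=p_{ij}$. Sums over $e$ include the loops.

A message on link $e$ takes $\ell_e\ge1$ iterations, where $\ell_e$ is an integer and $\ell_e=1$ on loops. Put $B=\max_e\ell_e$. The model of [1], [6] inserts $\ell_e-1$ relays into link $e$, giving a larger column stochastic matrix $Q$. After eliminating the relays, PS-DDA reads, for $t\ge1$,
$$w_i(t)=\sum_{e=(j,i)}p_e\,w_j(t-\ell_e),\tag{1}$$
$$z_i(t)=\sum_{e=(j,i)}p_e\,z_j(t-\ell_e)+g_i(t-1),\tag{2}$$
$$x_i(t)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z_i(t),x\rangle+\frac{w_i(t)}{a(t)}\psi(x)\Big\}.\tag{3}$$
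Here $g_i(t)\in\partial h_i(x_i(t))$, and the step sizes $a(t)$ are positive and non-increasing. Initially $w_i(0)=1$ and $z_i(0)=x_i(0)=0$. The links start empty, so $w_i(t)$ and $z_i(t)$ vanish for $t<0$. The goal is to minimize $f=\frac1n\sum_ih_i$ over $\mathcal X$, and node $i$ reports $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$.

An *instance* consists of:

- a norm on $\mathbb R^d$ and a closed convex set $\mathcal X$ containing $0$;
- a 1-strongly convex function $\psi\ge0$ with $\psi(0)=0$ and $\psi\le1$ on $\mathcal X$;
- convex functions $h_i$ whose subgradients on $\mathcal X$ have dual norm at most $1$, with a rule for selecting subgradients.

Other bounds on $\psi$ and on the subgradients follow by scaling. Since $\psi(x)\ge\|x\|^2/2$, the diameter of $\mathcal X$ is at most $3$. With $x^*$ a minimizer, the best guarantee available at time $T$ is
$$\mathcal E(T)=\inf_{a(\cdot)}\ \sup_{\text{instances}}\ \max_i\,\big[f(\hat x_i(T))-f(x^*)\big].$$
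The step sizes may depend on $P$, on the delays and on $T$.

Throughout, $c$ and $C$ are positive constants that **depend only on $P$** and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$. The phrase "$B$ large" refers to a threshold depending only on $P$.

## III. Weights, Walks and Circulations

Consider the random walk $v_0,v_1,\dots$ that moves from $j$ to $i$ with probability $p_{ij}$. Let $N(k)\in\mathbb Z^{\bar E}$ count its traversals of each edge in the first $k$ steps. Its $k$-th *arrival time* is $S_k=\ell\cdot N(k)$. Define
$$\kappa_{ij}(t)=\mathbb P_j(S_k=t\text{ and }v_k=i\text{ for some }k\ge0).$$
Unrolling (1) and (2) gives
$$w_i(t)=\sum_j\kappa_{ij}(t),\qquad z_i(t)=\sum_j\sum_{s=1}^t\kappa_{ij}(t-s)\,g_j(s-1).$$
The arrival times exceed $t$ once the walk has crossed a longest link $\lfloor t/B\rfloor+1$ times. Each crossing takes at most $C$ steps in expectation, so
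$$\sum_{s=0}^t\sum_{i,j}\kappa_{ij}(s)\le C(1+t/B),\qquad \|z_i(t)\|_*\le C(1+t/B).\tag{4}$$
Induction on $t\ge0$ gives the conservation laws
$$\sum_ep_e\sum_{s=t-\ell_e+1}^tw_j(s)=n,\qquad \sum_ep_e\sum_{s=t-\ell_e+1}^tz_j(s)=\sum_i\sum_{s=0}^{t-1}g_i(s).\tag{5}$$

Let $\pi$ be the stationary distribution of $P$. The walk uses edge $e$ with frequency $\nu_e=p_e\pi_j$, and the mean duration of a step is $\bar\ell=\ell\cdot\nu\in[cB,B]$.

A *circulation* is a vector indexed by $\bar E$, with entries of either sign, whose inflow equals its outflow at every node. The vector $\nu$ is a circulation. So is the difference between the edge counts of two walks with the same endpoints. The integer circulations form a lattice $\mathcal Z$ of rank $M=m+n$, which spans the real circulations. Write $|N|=\max_e|N_e|$, and for integers $s$ define
$$\rho(s)=\min\{|N|:N\in\mathcal Z,\ \ell\cdot N=s\},\qquad \mu=\max_{0\le s\le B}\rho(s).\tag{6}$$
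Thus $\mu$ is the amount by which edge counts must be allowed to change in order to produce every lag up to $B$. It depends only on the graph and the delays. Finally, set
$$\tau=B\mu^2,\qquad T_0=\frac{B\mu^2}{\log B}.$$

## IV. Convergence Rate under Fixed Delays

Our main result is the following.

*Theorem 1:* For every delay pattern with $B$ large and every $T\ge T_0$,
$$\mathcal E(T)\asymp\sqrt{\frac BT}+\frac{B\mu^2}{T\log B}.\tag{7}$$
The step sizes $a(t)=1/\sqrt{Bt}$ achieve the upper bound for all $T\ge1$. The lower bound already holds for instances with $\mathcal X=[0,1]$, $\psi(x)=x^2/2$ and $h_1=\dots=h_n$.

Let $T_\epsilon$ be the first time from which $\mathcal E$ stays at most $\epsilon$. For $\epsilon$ below a constant depending only on $P$, Theorem 1 gives
$$T_\epsilon\asymp\frac B{\epsilon^2}+\frac{B\mu^2}{\epsilon\log B}.$$
The first term corresponds to one useful subgradient step every $B$ iterations. The second dominates whenever $\epsilon\ge(\log B)/\mu^2$. The next theorem describes its size.

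*Theorem 2:* Let $B\ge2$, and let $q$ be the number of distinct values greater than $1$ among the $\ell_e$.

(a) For every delay pattern, $cB^{1/\min\{m,q\}}\le\mu\le B$.

(b) If the $\ell_e$, $e\in E$, are independent and uniform on $\{K+1,\dots,2K\}$, then $\mathbb E\mu\le CK^{1/m}$.

(c) For $B$ large, the total variation mixing time of $Q$ is $\asymp B\mu^2$.

At a fixed small accuracy, the convergence time therefore always lies between orders
$$\frac{B^{1+2/m}}{\log B}\qquad\text{and}\qquad\frac{B^3}{\log B}.$$
Both ends occur on every network. The upper end occurs whenever $q=1$. By (b) and Markov's inequality, random delays are within a factor $C/\delta^2$ of the lower end with probability at least $1-\delta$.

Part (c) shows that optimization is faster than mixing by a factor of order $\log B$. Informally, mixing requires the pulses to overlap. Optimization only requires their Gaussian tails to come within a small power of $B$ of the stationary weight.

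## V. Examples

The following are consequences of the theorems at a fixed small accuracy.

*One slow link.* Suppose one link takes $B$ iterations and all others take one. Then $q=1$, and the convergence time has order $B^3/\log B$. This is so even in a complete graph, where the slow link may be redundant.

*Slower links can help.* If every link takes $K$ iterations, the time has order $K^3/\log K$. Now lengthen each link by an independent uniform amount in $\{1,\dots,K\}$. The typical time becomes $K^{1+2/m}/\log K$. For a triangle with links in both directions, $m=4$ and the exponent falls from $3$ to $3/2$.

*Intermediate exponents.* Take a path on three nodes. Let one pair of opposite links take $B$ iterations and the other $B-J$, where $1\le J\le\sqrt B$. A circulation with values $u,v$ on these pairs and total $H$ on the loops has
$$\ell\cdot N=2B(u+v)-2Jv+H.$$
Taking $u=-v$ and dividing by $2J$ with remainder gives $\mu\le2B/J$. Conversely, $\ell\cdot N=B$ forces $|H-2Jv|\ge B$, so $\mu\ge B/(2J+3)$. The time has order $B^3/(J^2\log B)$, and every exponent between $2$ and $3$ occurs.

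*Comparison with the lazy chain.* In [6], an inverse spectral gap of order at most $B^2$ is derived for a lazy reversibilization of the delayed chain, and the resulting convergence estimate is transferred to the chain itself. This transfer would imply mixing in $O(B^2\log B)$ steps. By Theorem 2, equal delays need order $B^3$ steps, so the transfer is not valid in general. We therefore do not use the corresponding estimate (13) of [1].

## VI. Unbounded Domains and the Initial Weights

The theorem in [1] assumes only $\psi(x^*)\le1$, which allows $\mathcal X$ to be unbounded. We call such instances *unrestricted*. For them, very large early iterates remain in the running average for a long time.

There is a simple remedy. Until the first message arrives on a link, the receiver acts as though the link delivered weight $1$ and dual vector $0$ at each iteration. That is, replace (1) by
$$w_i(t)=\sum_{e=(j,i)}p_e\,w_j(t-\ell_e)+\#\{e=(j,i)\in E:\ell_e>t\}.\tag{8}$$
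To run (8), a node only needs to know its incoming links.

*Theorem 3:* Consider unrestricted instances.

(a) With the original update (1) and $B$ large, every step size sequence has worst-case error at least $c$ at every time $T$ with $\tau\le T\le e^{c\mu}$.

(b) With (8) and $a(t)=\sqrt{B/(B+t)}$, every node has error at most $C\sqrt{B/T}$ for every delay pattern and all $T\ge B$.

Extra weight would make push-sum compute the wrong average. It causes no bias in dual averaging, because a common factor in the weights only rescales the step size in (3). With equal delays and a fixed small accuracy, the change reduces the time to $O(B)$, from order $B^3/\log B$ on bounded domains and from at least $e^{cB}$ on unbounded ones.

## VII. Proof of Theorem 1

We first estimate the weights and then relate them to the error. We use Theorem 2(a), whose proof in the Appendix relies only on Lemma 1. It implies that $\mu/\log B\to\infty$ as $B\to\infty$, uniformly over delay patterns.

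*Lemma 1:* (a) For every integer $s$, $\rho(s)\le|s|/B+n\mu$.

(b) Let $r\ge1$ and $W\ge B$. Suppose a set $A$ of integers lies in an interval of length $W$, and $\rho(s-s')\le r$ for all $s,s'\in A$. Then $\#A\le6Wr/\mu$.

*Proof:* The function $\rho$ is even and subadditive, with $\rho(0)=0$ and $\rho(1)=1$. A simple cycle through a longest link has length between $B$ and $nB$. Dividing $|s|$ by this length with remainder proves (a).

For (b), put $r'=\lfloor r\rfloor+1\le2r$. Since $\rho$ changes by at most one between consecutive integers, it takes every value $0,\dots,\mu$ on $[0,B]$. Choose $s_u\in[0,B]$ with $\rho(s_u)=ur'$ for each integer $0\le u\le\mu/r'$. For $u\ne u'$ we have $\rho(s_u-s_{u'})\ge r'>r$, so the translates $A+s_u$ are disjoint. There are at least $\mu/(2r)$ of them, and together they contain at most $W+B+1\le3W$ integers. ∎

The next two lemmas bound the weights from below and from above on the same exponential scale.

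*Lemma 2:* There are constants $C_1,C_2\ge1$ such that, for all $i$ and all $t\ge C_1\mu B$,
$$w_i(t)\ge\kappa_{ii}(t)\ge\frac cB\exp(-C_2\tau/t).$$

*Proof:* Put $k=t/\bar\ell$, so that $t/B\le k\le Ct/B$. Choose $N^0\in\mathcal Z$ with $|N^0-k\nu|\le C$. Then $|\ell\cdot N^0-t|\le CB$. By Lemma 1(a), we can correct $N^0$ to some $N^1\in\mathcal Z$ with $\ell\cdot N^1=t$ and $|N^1-k\nu|\le C\mu$.

At least $ck^{M/2}$ elements of $\mathcal Z$ satisfy $|N|\le\sqrt k$, and $\ell\cdot N$ takes at most $CB\sqrt k$ values on them. Take the elements with the most frequent value, subtract one of them from each, and add $N^1$. This produces at least $ck^{(M-1)/2}/B$ vectors $N\in\mathcal Z$ with
$$\ell\cdot N=t,\qquad|N-k\nu|\le\delta:=C\mu+2\sqrt k.\tag{9}$$
Since $k\ge C_1\mu$, a large $C_1$ ensures that all their entries are positive and $\asymp k$.

Fix such an $N$. We count closed walks from $i$ with these edge counts by the last-exit construction of [9]. Fix a spanning tree directed towards $i$, and let $e(v)$ be its edge leaving $v\ne i$. Let $N_v$ be the total count on edges leaving $v$. At each node list the $N_v$ exits in any order, except that for $v\ne i$ the last must be $e(v)$.

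Follow the lists from $i$. By flow balance, the walk can stop only at $i$, after using all entrances to $i$. If all entrances to a node have been used, then each of its children in the tree has used its last exit, and hence all its exits and entrances. So the walk exhausts every list. Different lists give different walks, and their total probability is
$$\prod_{v\ne i}\frac{N_{e(v)}}{N_v}\ \prod_v\Big(N_v!\prod_{e\text{ leaving }v}\frac{p_e^{N_e}}{N_e!}\Big).\tag{10}$$

The first product is at least $c$. By (9), $|N_e-p_eN_v|\le C\delta$ for $e$ leaving $v$. The inequality $\log y\le y-1$ gives
$$\sum_{e\text{ leaving }v}N_e\log\frac{N_e}{p_eN_v}\le\sum_{e\text{ leaving }v}\frac{(N_e-p_eN_v)^2}{p_eN_v}\le\frac{C\delta^2}k.$$
By Stirling's formula, the multinomial factor of $v$ in (10) is at least $ck^{-(d_v-1)/2}e^{-C\delta^2/k}$, where $d_v$ is its out-degree in $\bar E$. Since $\sum_v(d_v-1)=M-1$, expression (10) is at least $ck^{-(M-1)/2}e^{-C\mu^2/k}$.

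Arrival times increase strictly, so different vectors in (9) describe disjoint events. Summing over these vectors proves the lemma. ∎

*Lemma 3:* Let $0<\eta<1$, and let $B$ be large in terms of $P$ and $\eta$. There is a set $A\subset\mathbb Z$, containing at most $\eta B/2$ of any $B$ consecutive integers, such that for all $j$ and all integers $U\ge\mu B$,
$$\mathbb P_j\big(S_k\in[0,U]\setminus A\text{ for some }k\big)\le C\exp(-c\eta^2\tau/U).\tag{11}$$
Consequently $\max_iw_i(t)\le C\exp(-c\eta^2\tau/U)$ for all but at most $\eta U$ of the times $1\le t\le U$.

*Proof:* For $r\ge1$, let $A$ consist of the numbers $\ell\cdot N$, where $N$ is the edge count of a walk with some number $k\ge0$ of steps and $|N-k\nu|\le r$.

Consider two such walks with the same endpoints whose durations differ by at most $B$. Then $|k-k'|\bar\ell\le CrB$, so $|N-N'|\le Cr$. Also $N-N'\in\mathcal Z$. Applying Lemma 1(b) to each of the $n^2$ pairs of endpoints shows that $A$ contains at most $CBr/\mu$ of any $B$ consecutive integers. Take $r=c'\eta\mu$, with $c'\le1$ small enough that this is at most $\eta B/2$. For large $B$ we have $r\ge1$.

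For each $e=(j,i)$, irreducibility gives a solution $\chi$ of the Poisson equation
$$\chi(v)-\sum_up_{uv}\chi(u)=p_e\mathbf 1\{v=j\}-\nu_e,$$
because the right side has mean zero under $\pi$. Then $N_e(k)-k\nu_e+\chi(v_k)$ is a martingale with bounded increments. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\max_{k\le k_0}|N(k)-k\nu|>r\Big)\le Ce^{-cr^2/k_0}$$
from any starting node.

Choose $k_0=\lceil3U/(B\min_e\nu_e)\rceil$, and note that $r\le\mu\le U/B$. Outside the displayed event, the first $k_0$ steps cross a longest link at least $2U/B$ times. Hence $S_{k_0}>U$, and every arrival time up to $U$ lies in $A$. This proves (11).

The last assertion follows because $w_i(t)=\sum_j\kappa_{ij}(t)$, and $A$ has at most $\lceil U/B\rceil\eta B/2\le\eta U$ elements in $[1,U]$. ∎

Next we bound the error without using any mixing rate. The potential below is a local version of Nesterov's [10]. Using the slack in an averaging step to control disagreement is familiar from consensus analysis [11].

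*Lemma 4:* Consider an unrestricted instance, with either (1) or (8). Put $\Omega=n$ for (1) and $\Omega=n+|E|B$ for (8), and set $a(t)=a(1)$ for $t\le0$. If all iterates up to time $T$ are within distance $D$ of one another, then for every node $v$,
$$f(\hat x_v(T))-f(x^*)\le\frac CT\Big[\frac\Omega{a(T)}+DB+\sum_{t=0}^{T-1}\sum_i\min\Big\{D,\frac{a(t)}{w_i(t)}\Big\}\Big].\tag{12}$$

*Proof:* Set $x_i(t)=0$ for $t<0$, and define
$$F_{i,t}(x)=\langle z_i(t),x-x^*\rangle+\frac{w_i(t)}{a(t)}\psi(x),\qquad\phi_i(t)=\min_{\mathcal X}F_{i,t}=F_{i,t}(x_i(t)).$$
Then $\phi_i(t)=0$ for $t\le0$, and evaluation at $x^*$ gives $\phi_i(t)\le w_i(t)/a(t)$. Since $\psi\ge0$ and the step sizes do not increase,
$$F_{i,t}(x)\ge\langle g_i(t-1),x-x^*\rangle+\sum_{e=(j,i)}p_eF_{j,t-\ell_e}(x).$$
Strong convexity gives, for $x\in\mathcal X$,
$$F_{j,s}(x)\ge\phi_j(s)+\frac{w_j(s)}{2a(s)}\|x-x_j(s)\|^2.$$

Put $\Delta_e(s)=\|x_i(s+\ell_e)-x_j(s)\|$. Apply the last two inequalities at $x=x_i(t)$, and sum over $i$ and $1\le t\le T$. Column stochasticity makes the potentials telescope, leaving
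$$\sum_{t=1}^T\sum_i\langle g_i(t-1),x_i(t)-x^*\rangle+\sum_e\sum_{s=0}^{T-\ell_e}\frac{p_ew_j(s)}{2a(s)}\Delta_e(s)^2\le\sum_ep_e\sum_{s=T-\ell_e+1}^T\phi_j(s)\le\frac\Omega{a(T)}.\tag{13}$$
The last step uses (5). Under (8), the total weight in (5) increases by at most $|E|B$.

Convexity and the Lipschitz bound give
$$\langle g_i(t-1),x_i(t)-x^*\rangle\ge h_i(x_i(t))-h_i(x^*)-2\Delta_{(i,i)}(t-1),$$
$$\sum_{t=1}^Th_i(x_i(t))\ge Th_i(\hat x_v(T))-T\|\hat x_i(T)-\hat x_v(T)\|.$$
For a link $e=(j,i)$, pair $x_j(s)$ with $x_i(s+\ell_e)$. At most $B$ terms of each running average remain unpaired, so
$$T\|\hat x_i(T)-\hat x_j(T)\|\le DB+\sum_{s=0}^{T-\ell_e}\Delta_e(s).$$
Sum this along a simple path from $v$ to each node and substitute in (13). We obtain
$$nT\big[f(\hat x_v(T))-f(x^*)\big]\le\frac\Omega{a(T)}+CDB+\sum_e\sum_{s=0}^{T-\ell_e}\Big(C\Delta_e(s)-\frac{p_ew_j(s)}{2a(s)}\Delta_e(s)^2\Big).$$
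Each summand is at most $CD$. Maximizing the quadratic shows that it is also at most $Ca(s)/w_j(s)$. ∎

The last lemma shows that step sizes which are too small or too large, relative to the weights, both cause error.

*Lemma 5:* There is $\eta\in(0,1)$, depending only on $P$, with the following property. Use (1), fix the step sizes and $T\ge B$, and put $\alpha=a(\lceil T/2\rceil)$. Let $\varepsilon$ be the worst-case error at time $T$.

(a) If $w_i(t)\ge\underline w>0$ for all $i$ and all $T/2\le t\le T$, then
$$\varepsilon\ge c\min\Big\{1,\frac{B\underline w}{\alpha T}\Big\}.$$

(b) Let $U$ be an integer with $B/\eta\le U\le\lceil T/2\rceil$. If $\max_iw_i(t)\le\overline w$ for all but at most $\eta U$ of the times $1\le t\le U$, then
$$\varepsilon\ge c\,\frac UT\min\Big\{1,\frac\alpha{\overline w}\Big\}.$$
For unrestricted instances, the minimum in (b) may be replaced by $\alpha/\overline w$.

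*Proof:* Take $\mathcal X=[0,1]$ and $\psi(x)=x^2/2$. Then $x_i(t)$ is the projection of $-a(t)z_i(t)/w_i(t)$ onto $[0,1]$.

For (a), let $h_i(x)=-\lambda x$. By (4), $x_i(t)\le C\lambda\alpha T/(B\underline w)$ for $T/2\le t\le T$. Choose $\lambda=\min\{1,B\underline w/(2C\alpha T)\}$. At least half of the iterates are then at most $1/2$. Hence $\hat x_i(T)\le3/4$, and the error is at least $\lambda/4$.

For (b), put $\beta=\frac12\min_ip_{ii}\pi_i$ and $\eta=\beta/8$. For a number $\theta\in(0,1]$ chosen below, let
$$h_i(x)=\max\{\theta-x,\ \beta(x-\theta)\}.$$
Select the subgradient $-1$ for $x\le\theta$ and $\beta$ otherwise.

We claim that $z_i(t)\le\pi_i/2$ for all $i$ and $t$. This holds for $t\le0$. For the induction step we use $\sum_jp_{ij}\pi_j=\pi_i$ and consider two cases.

- If $g_i(t-1)=\beta$, then $x_i(t-1)>0$, so $z_i(t-1)<0$. Hence $z_i(t)\le(1-p_{ii})\pi_i/2+\beta\le\pi_i/2$.
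- If $g_i(t-1)=-1$, then $z_i(t)\le\pi_i/2-1\le-1/2$.

Let $I$ count the pairs $(i,t)$ with $1\le t\le U$ that fall in the second case. By (5) and the claim,
$$\beta(nU-I)-I\le\bar\ell/2\le B/2.$$
Since $U\ge B/\beta$, this gives $I\ge\beta nU/4=2\eta nU$. At least $\eta nU$ of these pairs have $w_i(t)\le\overline w$, and for each of them
$$x_i(t)\ge y:=\min\{1,\alpha/(2\overline w)\}.$$
All iterates are nonnegative, so some node has $\hat x_i(T)\ge\eta yU/T$. This lower bound does not depend on $\theta$. Choosing $\theta=\min\{1,\eta yU/(2T)\}$ gives an error of at least $\beta\eta yU/(2T)$.

On $\mathcal X=[0,\infty)$, the same argument applies with $y=\alpha/(2\overline w)$. ∎

We can now prove the theorem.

*Upper bound.* Apply (12) with $D=3$ and $a(t)=1/\sqrt{Bt}$. The first two terms in the bracket total at most $C(\sqrt{BT}+T_0)$. Put $t_1=2mC_2T_0$, which exceeds $C_1\mu B$ for large $B$. For $t\ge t_1$, Lemma 2 gives
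$$\frac{a(t)}{w_i(t)}\le C\sqrt{B/t}\,\exp(C_2\tau/t).$$
We split the sum in (12) into three ranges.

- The times $t<t_1$ contribute at most $CT_0$.
- For $t_1\le t\le\tau$, the exponential is at most $B^{1/(2m)}$. These times contribute at most $CB^{1/(2m)}B\mu$, which is at most $CT_0$ because $\mu\ge cB^{1/m}$.
- For $t>\tau$, the exponential is bounded. These times contribute at most $C\sqrt{BT}$.

Dividing by $T$ gives the upper bound in (7).

*Lower bound.* Fix any step sizes, and use the notation of Lemma 5.

First let $T\ge\tau$. Lemma 2 allows $\underline w=c/B$ in part (a). By (4) and Markov's inequality, part (b) applies with $U=\lceil T/2\rceil$ and $\overline w=C/B$. Therefore
$$\varepsilon\ge c\min\Big\{1,\max\Big\{\frac1{\alpha T},\alpha B\Big\}\Big\}\ge c\sqrt{B/T}\qquad(T\ge\tau).\tag{14}$$

Next let $T_0\le T\le B^5$, and put $b=2C_2+5$. Lemma 2 allows $\underline w=cB^{-1-2C_2}$. If $\alpha\le B^{-b}$, part (a) gives $\varepsilon\ge c\ge cT_0/T$.

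If instead $\alpha>B^{-b}$, take $U=\lfloor\gamma T_0\rfloor$ for a constant $\gamma\in(0,1/2]$. For large $B$ we have $U\ge\max\{\mu B,B/\eta\}$, and Lemma 3 allows $\overline w=CB^{-c\eta^2/\gamma}$. Fix $\gamma$, depending only on $P$, so small that $\overline w\le B^{-b}$ for large $B$. Part (b) then gives $\varepsilon\ge cU/T$. In both cases,
$$\varepsilon\ge cT_0/T\qquad(T_0\le T\le B^5).\tag{15}$$

For $T_0\le T\le\tau$ we have $\sqrt{BT}\le B\mu\le T_0$, so (15) suffices. For $T\ge B^5$ we have $T_0\le\tau\le B^3\le\sqrt{BT}$, so (14) suffices. In between, both bounds apply. This completes the proof. ∎

## VIII. Conclusions and Future Work

We have determined how fixed delays affect the worst-case error of PS-DDA. Starting with empty links costs a time of order $B\mu^2/\log B$, which no choice of non-increasing step sizes avoids. Its exponent in $B$ is $3$ for equal delays and $1+2/m$ for typical ones. Assigning weight to links that have not yet delivered a message removes this cost without introducing bias.

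Our constants depend on $P$, and we have not tracked their growth with the size of the network. It would be useful to treat $n$ and $B$ growing together. Another question is how much random variation in the delay of individual messages is needed to erase the arithmetic effect.

## References

[1] K. I. Tsianos, S. Lawlor, and M. G. Rabbat, "Push-sum distributed dual averaging for convex optimization," in *IEEE Conference on Decision and Control*, 2012, pp. 5453–5458.

[2] J. Duchi, A. Agarwal, and M. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, pp. 592–606, 2012.

[3] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *FOCS*, 2003, pp. 482–491.

[4] C. Wang, S. Xu, D. Yuan, B. Zhang, and Z. Zhang, "Push-sum distributed dual averaging for convex optimization in multi-agent systems with communication delays," arXiv:2112.01731, 2021.

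[5] K. I. Tsianos and M. G. Rabbat, "Distributed dual averaging for convex optimization under communication delays," in *American Control Conference*, 2012.

[6] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv:1207.5839, 2012.

[7] O. Angel, Y. Peres, and D. B. Wilson, "Card shuffling and Diophantine approximation," *The Annals of Applied Probability*, vol. 18, no. 3, pp. 1215–1231, 2008.

[8] S. Feng and B. Gerencsér, "Mixing on the cycle with constant size perturbation," arXiv:2411.07125, 2024.

[9] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, pp. 203–217, 1951.

[10] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, pp. 221–259, 2009.

[11] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, no. 11, pp. 2506–2517, 2009.

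## Appendix

*Proof of Theorem 2(a):* Using one loop shows that $\rho(s)\le|s|$, so $\mu\le B$.

For $r\ge1$, we count the values of $\ell\cdot N$ over $N\in\mathcal Z$ with $|N|\le r$ in two ways. The restriction of $N$ to $E$ is determined by its $m$ entries outside a spanning tree, and the loops contribute only through their sum. This gives at most $Cr^{m+1}$ values. Grouping the edges by the value of $\ell_e$ gives at most $Cr^{q+1}$ values.

By Lemma 1(a), every integer in $[0,\mu B]$ is such a value for $r=(n+1)\mu$. Hence $\mu B\le C\mu^{\min\{m,q\}+1}$. ∎

*Proof of Theorem 2(b):* For $m=1$, use $\mu\le B\le2K$. Suppose $m\ge2$. Let $\mathcal Z_0$ be the rank $m$ lattice of integer circulations vanishing on the loops, and put $r=\lceil K^{1/m}\rceil$. Define
$$Y=\#\{N\in\mathcal Z_0:|N|\le2r,\ |\ell\cdot N|\le2r\}.$$
There are at least $cr^{m+1}$ pairs $(N,H)\in\mathcal Z_0\times\mathbb Z$ with $|N|,|H|\le r$. Taking differences shows that the map $(N,H)\mapsto\ell\cdot N+H$ takes each value at most $Y$ times on these pairs. Its image lies in an interval of length $CrB$, and any two image points $s,s'$ satisfy $\rho(s-s')\le2r$. Lemma 1(b) gives
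$$cr^{m+1}/Y\le Cr^2B/\mu.$$
Since $B\le2r^m$, it follows that $\mu\le CYr$.

Fix $N\ne0$ with $|N|\le2r$. Condition on all delays except that of one link with $|N_e|=|N|$. This shows that
$$\mathbb P(|\ell\cdot N|\le2r)\le\frac{4r/|N|+1}K\le\frac{6r}{|N|K}.$$
At most $C2^{um}$ elements of $\mathcal Z_0$ have $2^u\le|N|<2^{u+1}$. Therefore
$$\mathbb EY\le1+\frac{Cr}K\sum_{u\ge0:\,2^u\le2r}2^{u(m-1)}\le1+\frac{Cr^m}K\le C,$$
and so $\mathbb E\mu\le Cr$. ∎

*Proof of Theorem 2(c):* From any state of $Q$, there is a path to node $1$ of duration at most $nB$ and probability at least $c$. The same holds from node $1$ to any state. By Lemma 2, every entry of $Q^{\tau+2nB}$ is therefore at least $c\inf_{s\ge\tau}\kappa_{11}(s)\ge c/B$. There are at least $B$ states, so this power of $Q$ contracts total variation by a factor $1-c$. The mixing time is thus at most $C\tau$.

For the lower bound, the stationary mass is $\pi_i/\bar\ell$ at node $i$ and $\nu_e/\bar\ell$ at each relay of $e$. Both are at most $C/B$. Start at a node and put $U=\lfloor\gamma\tau\rfloor$. The state at time $U$ is determined by the last arrival time, which lies in $(U-B,U]$, and by the edge taken next. The states for which this arrival time belongs to the set $A$ of Lemma 3 have total stationary mass at most $C\eta$.

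Choose $\eta$ so that this mass is at most $1/4$. Then choose $\gamma$ so that the right side of (11) is at most $1/4$. For large $B$ we have $U\ge\mu B$, so the distance from stationarity at time $U$ is at least $1/2$. ∎

*Proof of Theorem 3(a):* Let $T\ge\tau$. If $\alpha\le1/T$, Lemmas 2 and 5(a) give an error of at least $c$. Otherwise take $U=\mu B$, for which Lemma 3 allows $\overline w=Ce^{-c'\mu}$ with $c'>0$ depending only on $P$. The unrestricted form of Lemma 5(b) gives an error of at least $ce^{c'\mu}/T^2$. This is at least $c$ for $T\le e^{c'\mu/2}$. ∎

*Proof of Theorem 3(b):* Under (8), we have $w_i(t)\ge\pi_i$ for all $t\ge0$. Indeed, by induction each incoming edge contributes at least $p_e\pi_j$, either through a message or through the added unit.

The bound on $z_i(t)$ in (4) is unchanged. Comparing $x_i(t)$ with $0$ in (3), and using $\psi(x)\ge\|x\|^2/2$, gives
$$\|x_i(t)\|\le\frac{2a(t)\|z_i(t)\|_*}{w_i(t)}\le C\sqrt{1+t/B}.$$
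For $T\ge B$, Lemma 4 therefore applies with $D=C\sqrt{T/B}$ and $\Omega\le CB$. Each of the three terms in the bracket of (12) is then at most $C\sqrt{BT}$. ∎
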